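# Phantom Registers and the Length of Separating Suffixes in Register Automata Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning algorithms $SL^\lambda$ and $SL^\lambda_=$ keep their tests short by growing suffixes one symbol at a time. This presupposes that inequivalent prefixes of a small register automaton (RA) have a short separating suffix. We ask whether this holds for the *succinct* RAs that these algorithms construct, which never copy a register and in which every path is executable. The answer turns on the pattern behind phantom registers: storing an input that has just failed an equality test. Without this pattern, the worst-case suffix length for $n$ locations and $k$ registers is $\Theta(nk)$, and equivalence is decidable in polynomial time. With it, the length is $n$ times the Bell number $B_k$, up to a factor polynomial in $k$, and equivalence is PSPACE-complete. Equivalence becomes polynomial again once unnecessary guards are removed. Consequently, a learner that grows suffixes symbol by symbol needs $2^{\Omega(n\log n)}$ refinements on some $n$-location targets.

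## 1 Introduction

*Active automata learning* [1] tells prefixes apart by running suffixes after them. For finite state machines short suffixes always suffice: inequivalent states of an $n$-state machine are separated by a word of length less than $n$ [15].

The RA learner $SL^\lambda$ [7] relies on the same intuition. It obtains each new suffix by prepending one symbol to an old one. Its successor $SL^\lambda_=$, due to Fiterău-Broștean, Jonsson, Sagonas, and Tåquist [9], also restricts the data values with which a suffix is instantiated. Both algorithms build automata that record only the equalities they test. A FIFO queue of capacity $k$, for instance, needs $k+2$ locations, although its contents can have $B_k$ equality patterns. Here $B_k$ is the number of partitions of a $k$-element set.

This paper asks how long separating suffixes must be in this model. Is their length governed by the number of locations, or by the number of equality patterns that the locations conceal?

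The answer depends on a detail treated in [9, Appendix A]. A *phantom register* arises there when a stored input coincides with an older value, so that tests cannot tell which of the two a later guard refers to. Call a guard $p=x$ *exposed* if the accompanying else-transition stores $p$. Call it *visible* if every acceptor must make this comparison. Table 1 summarizes our results.

**Table 1.** Worst cases for succinct RAs. Lengths refer to pairs of states whose registers hold distinct values, such as initial states.

| Class | Shortest separating suffix | Equivalence |
|---|---|---|
| No exposed guards | $\Theta(nk)$ | in P |
| All exposed guards visible | $nB_k\,k^{\pm O(1)}$ | in P |
| All succinct RAs | $nB_k\,k^{\pm O(1)}$ | PSPACE-complete |

We give the lower-bound construction and the equivalence algorithm (Section 4), state the bounds (Section 5), and draw consequences for the minimality of learned models (Section 6). The appendices contain the proofs.

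**Related Work.** Succinct canonical RAs were introduced by Cassel et al. [4], and underlie the learner $SL^*$ [5]. Dierl and Howar [8] compare RA formalisms and the complexity of their emptiness problems.

The closest results concern two other models. In the first, registers must hold pairwise distinct values. Murawski, Ramsay, and Tzevelekos used chains of subgroups to obtain polynomial bounds on distinguishing depth [17]. They also decided equivalence of deterministic automata in polynomial time when the location determines which registers are filled [16]. Balachander et al. [2] allow register permutations, and Moerman et al. [14] use subgroup chains in learning. Applied to a queue, these results incur the factor $B_k$. We borrow their group-theoretic methods and show when this factor can be avoided.

In the second model, registers may coincide and guards are Boolean combinations of equalities. There even emptiness is PSPACE-complete [6]. Such lower bounds rest on paths that are hard to execute, and a succinct RA has none: its emptiness problem is graph reachability. Our lower bounds come instead from the interaction of two runs.

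## 2 Main Ideas

In a queue, `push` stores without testing and `pop` tests without storing. If a value is pushed twice, two registers coincide, but the automaton does not notice. We will show that the behavior of such a state is determined by that of the state in which the registers differ. This lets us compare automata of this kind using one equality pattern per location.

The login protocol of [9] is different. It tests $p=x_1$, and stores $p$ if the test fails. Compare a location that does this with one that stores $p$ unconditionally. The two may agree on all other inputs, in which case a separating suffix must supply the value of $x_1$. The second run is thereby forced to hold that value twice.

We use this to make two runs execute a program together. Each program node $q$ gets two locations $q^0,q^1$. The runs are *twins* if one is in $q^0$, the other is in $q^1$, and their valuations agree. They *merge* if they reach the same state, after which nothing separates them. As in the forcing technique for bisimulation games [13], any deviation from the program will make the runs merge.

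**Table 2.** Transitions for a program edge from $q$ to $r$. Registers not mentioned keep their values, except that $m^1$ has no register $y$.

| Instruction | From | Equality transition | Otherwise |
|---|---|---|---|
| assume $x\ne y$ | $q^0$ | $p=x$: go to $r^1$ | go to $r^0$ |
| | $q^1$ | $p=y$: go to $r^1$ | go to $r^0$ |
| $y:=x$ | $q^0$ | none | $y:=p$, go to $m^0$ |
| | $q^1$ | $p=x$: go to $m^1$ | $y:=p$, go to $m^0$ |
| | $m^0$ | $p=x$: go to $r^0$ | $y:=p$, go to $r^1$ |
| | $m^1$ | none | $y:=p$, go to $r^1$ |

Twins can survive the first gadget only if $x$ and $y$ differ. They survive the second only if the value of $x$ is input twice, and then both have it in $y$. Thus the pair compares and copies registers, although neither run can. These two instructions suffice to count through equality patterns.

## 3 Main Concepts

Fix an infinite set $\mathcal D$ of data values and a finite set $\Sigma$ of actions. A *word* is a sequence of symbols $\alpha(d)$ with $\alpha\in\Sigma$ and $d\in\mathcal D$.

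**Register Automata.** We use the RAs of [9], with all transitions present, as they are in hypotheses. An RA has finitely many locations, each accepting or rejecting. Location $l$ has a set $\mathcal X(l)$ of registers, which is empty for the initial location.

For each $l$ and $\alpha$ there is a *test set* $T\subseteq\mathcal X(l)$. There is an *equality transition* with guard $p=x$ for each $x\in T$, and one *else-transition* with guard $\bigwedge_{x\in T}p\ne x$. Here $p$ denotes the input value. A transition to $l'$ carries an assignment $\mathcal X(l')\to\mathcal X(l)\cup\{p\}$, which gives the source of each register's new value.

A *state* $s=\langle l,\mu\rangle$ consists of a location and a valuation $\mu:\mathcal X(l)\to\mathcal D$. It *tests $d$ on $\alpha$* if $d\in\mu(T)$. All RAs are *deterministic*: in a reachable state, the registers of each test set hold distinct values. We write $s\cdot w$ for the state reached from a reachable state $s$ on $w$. For any map $f:\mathcal D\to\mathcal D$, let $fs=\langle l,f\circ\mu\rangle$.

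Throughout, $n$ bounds the number of locations and $k$ the number of registers per location. Unreachable locations are discarded.

**Definition 1.** An RA is *succinct* if all its assignments are injective and no equality transition stores $p$.

The hypotheses of [9] have this form, because their registers stand for first occurrences of values in a prefix. Call a state *injective* if its valuation is. In a succinct RA, any path from an injective state can be executed by supplying the tested value on equality transitions and a fresh value on else-transitions. All states along the way are injective. In particular, every injective state is reachable. Since a transition adds at most one register, every location has fewer than $n$ registers.

**Separation.** A word *separates* two reachable states, possibly of different RAs, if it is accepted from exactly one of them. It separates two prefixes if it separates the states they reach. Write $s\equiv_i s'$ if no word of length at most $i$ separates $s$ and $s'$, and $s\equiv s'$ if no word does. These relations are invariant under permutations of $\mathcal D$.

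**Definition 2.** Consider a guard $p=x$ for action $\alpha$ at location $l$ of a succinct RA, and let $s=\langle l,\mu\rangle$ be injective.

- The guard is *exposed* if the else-transition for $l$ and $\alpha$ stores $p$.
- It is *visible within $h$* if every reachable state $t$ of any RA with $t\equiv_h s$ tests $\mu(x)$ on $\alpha$.
- It is *visible* if it is visible within some $h$.

The choice of $\mu$ is immaterial.

## 4 Comparing Succinct Automata

### 4.1 The Twin Construction

A *program* $P$ over registers $x_1,\dots,x_k$ is a finite directed graph with a start node and a final node. Each edge carries one of three instructions:

- a permutation of the registers;
- a copy $y:=x$ between different registers;
- *assume $x\neq y$*, which blocks if the two values are equal.

A run begins at the start node with an arbitrary valuation. The *time* of $P$ is the length of a shortest run to the final node, or $\infty$ if there is none. Each node has at most two outgoing edges, named $\mathsf a$ and $\mathsf b$. Wider branching is expressed by trees of identity permutations.

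The RA $\mathcal A_P$ has actions $\mathsf a,\mathsf b$, and locations $q^0,q^1$ with all $k$ registers for each node $q$. Its only accepting location is $q^1$ for the final node $q$. An edge from $q$ to $r$ named $\alpha$ yields transitions on $\alpha$ as follows.

- A permutation is applied unconditionally, leading from $q^j$ to $r^j$ for $j=0,1$.
- The other instructions follow Table 2. Each copy edge has its own locations $m^0,m^1$, which treat both actions alike.

The initial location enters a chain numbered $0$ on $\mathsf a$, and a chain numbered $1$ on $\mathsf b$, storing nothing. Chain $j$ loads the next $k$ inputs into $x_1,\dots,x_k$ and ends in $q^j$ for the start node $q$. All remaining transitions lead to a rejecting sink.

This RA is succinct. Its test sets have at most one element, so it is deterministic. If $P$ has $N$ nodes, $\mathcal A_P$ has at most $6N+2k+2$ locations. Let $\mathcal A'_P$ be the variant in which both actions enter chain $0$.

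### 4.2 The Equivalence Algorithm

A pair $(s,s')$ of injective states is *matched* if the states agree on acceptance, and every value that one of them tests by an exposed guard is tested by the other on the same action.

Choose a value $c$ occurring in neither state. The *successor pairs* of $(s,s')$ are, for each action $\alpha$:

1. $(s\cdot\alpha(c),\ s'\cdot\alpha(c))$;
2. $(s\cdot\alpha(d),\ s'\cdot\alpha(d))$ for each $d$ that both states test on $\alpha$;
3. $(s\cdot\alpha(d),\ s\cdot\alpha(c))$ for each $d$ that only $s$ tests on $\alpha$, and symmetrically for $s'$.

All these states are injective. Rule 3 is the essential one: it replaces $s'\cdot\alpha(d)$, which may hold $d$ twice, by a successor of $s$.

Fix a set $Y$ of $2k+1$ values that contains those of $s$ and $s'$, and always choose $c$ in $Y$. For a set $R$ of pairs, let $\langle R\rangle$ be the least $\mathrm{Sym}(Y)$-invariant equivalence on injective states over $Y$ that contains $R$. The algorithm follows the scheme of [11, 16].

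**Algorithm 1.**

```
R := ∅;  todo := {(s, s')}
while todo is not empty:
    remove a pair from todo
    if the pair is not in ⟨R⟩:
        if it is not matched: return "inequivalent"
        add it to R, and add its successor pairs to todo
return "equivalent"
```

## 5 Correctness and Complexity

The first two theorems are proved in Appendix A, and the last two in Appendix B.

**Theorem 1 (Suffix length).**

1. *In any RA, two inequivalent reachable states are separated by a word shorter than $(3k+1)\,nB_k$.*
2. *There is a constant $C$ such that, for all $k\ge2$ and $n\ge k^C$, some succinct RA with at most $n$ locations and $k$ registers has inequivalent prefixes $\mathsf a(0)$ and $\mathsf b(0)$ that no suffix shorter than $nB_k/k^C$ separates.*
3. *In terms of $n$ alone, the worst-case length for succinct RAs is $2^{\Theta(n\log n)}$, and the lower bound again holds for $\mathsf a(0)$ and $\mathsf b(0)$.*

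Part 1 is the argument of [14, 17]. The new content is that succinct RAs nearly attain this general bound.

**Theorem 2 (Equivalence).** *Language equivalence of succinct RAs is PSPACE-complete.*

The lower bounds in both theorems use two actions and at most one equality guard per location and action.

**Theorem 3 (Exposed guards).** *Consider one or two succinct RAs with $n$ locations in total, whose exposed guards are all visible within $h$.*

1. *Inequivalent injective states are separated by a word shorter than $h+(3k+1)n$.*
2. *Algorithm 1 decides equivalence of injective states in time polynomial in the size of the RAs, independently of $h$.*
3. *Without exposed guards one may take $h=0$. The resulting bound $O(nk)$ is tight for $k\ge2$ and $n\ge2k+4$.*

To *delete* a guard $p=x$ is to remove $x$ from the test set, together with its transition.

**Theorem 4 (Normal form).** *Deleting all equality guards that are not visible from a succinct RA yields a deterministic succinct RA for the same language, all of whose equality guards are visible.*

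Thus Algorithm 1 applies to every succinct RA with the fewest transitions for its language. The hardness in Theorem 2 lies entirely in finding the unnecessary guards. Applying Theorem 4 to the automata of Theorem 1 gives the middle row of Table 1: inequivalence can be decided in polynomial time even where every witness is exponentially long.

## 6 Consequences for Learning

Call a learner *stepwise* if it maintains a set $Z$ of symbolic, possibly restricted, suffixes, initially $\{\epsilon\}$, such that:

- each new suffix is at most one symbol longer than a suffix already in $Z$;
- its hypotheses reach the same state on $\mathsf a(0)$ and $\mathsf b(0)$ unless an instance of a suffix in $Z$ separates these prefixes.

Both $SL^\lambda$ and $SL^\lambda_=$ are stepwise. Suffixes enter their classification trees only through refinements, each of which prepends one symbol to an existing suffix. Counterexample analysis adds only prefixes. Two one-symbol prefixes that give the same answers to all tests are sifted alike.

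**Corollary 1.** *There are languages $\mathcal L_n\neq\mathcal L_n'$, accepted by succinct RAs with at most $n$ locations, that agree on all words shorter than $2^{\Omega(n\log n)}$. A stepwise learner that returns an acceptor for $\mathcal L_n$ has added $2^{\Omega(n\log n)}$ suffixes, whatever counterexamples it receives.*

*Proof.* Take $\mathcal A_P$ and $\mathcal A'_P$ for the program used for Theorem 1(3). They differ only on words $\mathsf b(d)v$ where $v$ separates $\mathsf a(0)$ and $\mathsf b(0)$ in $\mathcal A_P$. A correct hypothesis requires a suffix in $Z$ with such a $v$ as an instance. Each addition increases the maximum length in $Z$ by at most one. ∎

Restrictions cannot help, since they only select among the instances of a suffix.

**Minimality.** A refinement is meant to split a leaf, add a register, add a guard, or remove a symmetry [9, Sect. 4.2]. Suppose that a run on $\mathcal L_n$ returns at most $n$ locations, as minimality requires. Each location then has fewer than $n$ registers and fewer than $2n$ equality guards. So each of the at most $n$ branches of the tree contains $O(n)$ refinements of the first three kinds.

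In $SL^\lambda$, the symmetries of a fixed register set form a group. By the bound on subgroup chains in Appendix A, a branch contains $O(n^2)$ refinements of the fourth kind. The total is $O(n^3)$. For large $n$, therefore, $SL^\lambda$ cannot terminate on $\mathcal L_n$, return a minimal RA, and make progress in every refinement.

For $SL^\lambda_=$, termination and minimality are asserted in [9, Theorem 1]. Its restrictions name registers, so its symmetries need not form a group, and our conclusion is slightly weaker. That theorem can hold only if the algorithm makes $2^{\Omega(n\log n)}$ refinements on $\mathcal L_n$ that add no location, register, or guard. We have not run either implementation on these languages.

**Testing.** A test suite that certifies $\mathcal L_n'$ against all succinct $n$-location implementations must contain a word of length $2^{\Omega(n\log n)}$. If neither hypothesis nor target has exposed guards, Theorem 3 instead gives counterexamples of length $O(nk)$ and white-box equivalence queries in polynomial time.

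## 7 Conclusion

We have determined the length of separating suffixes for succinct RAs, up to a factor polynomial in the number of registers. Suffixes are short in the absence of exposed guards. With such guards they can be almost as long as for unrestricted RAs, which puts short suffixes in conflict with minimal hypotheses.

It remains open (i) to close the polynomial gap in Theorem 1, and (ii) to extend Theorems 3 and 4 to the determinate RAs of [7], whose guards may overlap.

## References

1. Angluin, D.: Learning regular sets from queries and counterexamples. Inf. Comput. 75 (1987)
2. Balachander, M., Filiot, E., Gentilini, R., Tzevelekos, N.: Register automata with permutations. MFCS (2025)
3. Cameron, P.J., Solomon, R., Turull, A.: Chains of subgroups in symmetric groups. J. Algebra 127 (1989)
4. Cassel, S., Howar, F., Jonsson, B., Merten, M., Steffen, B.: A succinct canonical register automaton model. ATVA (2011)
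5. Cassel, S., Howar, F., Jonsson, B., Steffen, B.: Active learning for extended finite state machines. Formal Aspects Comput. 28 (2016)
6. Demri, S., Lazić, R.: LTL with the freeze quantifier and register automata. ACM Trans. Comput. Log. 10 (2009)
7. Dierl, S., Fiterău-Broștean, P., Howar, F., Jonsson, B., Sagonas, K., Tåquist, F.: Scalable tree-based register automata learning. TACAS (2024)
8. Dierl, S., Howar, F.: A taxonomy and reductions for common register automata formalisms. In: Model Checking, Synthesis, and Learning (2021)
9. Fiterău-Broștean, P., Jonsson, B., Sagonas, K., Tåquist, F.: Leveraging restrictions to optimize register automata learning. arXiv:2611.25186 (2026)
10. Furst, M., Hopcroft, J., Luks, E.: Polynomial-time algorithms for permutation groups. FOCS (1980)
11. Hopcroft, J., Karp, R.: A linear algorithm for testing equivalence of finite automata. Tech. rep., Cornell University (1971)
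12. Immerman, N.: Nondeterministic space is closed under complementation. SIAM J. Comput. 17 (1988)
13. Jančar, P., Srba, J.: Undecidability of bisimilarity by Defender's forcing. J. ACM 55 (2008)
14. Moerman, J., Sammartino, M., Silva, A., Klin, B., Szynwelski, M.: Learning nominal automata. POPL (2017)
15. Moore, E.F.: Gedanken-experiments on sequential machines. In: Automata Studies (1956)
16. Murawski, A.S., Ramsay, S.J., Tzevelekos, N.: Polynomial-time equivalence testing for deterministic fresh-register automata. MFCS (2018)
17. Murawski, A.S., Ramsay, S.J., Tzevelekos, N.: Bisimilarity in fresh-register automata. Log. Methods Comput. Sci. 21 (2025)
18. Szelepcsényi, R.: The method of forced enumeration for nondeterministic automata. Acta Inform. 26 (1988)

## A Proofs of Theorems 1 and 2

We first bound chains of equivalences, then verify the twin construction, and finally supply two programs. We use the result of [3] that a strictly increasing chain of subgroups of the symmetric group on $m$ points has at most $3m/2$ steps.

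**Lemma 1.** *Let $\mathrm{Sym}(Y)$, with $|Y|=m$, act on a set $Q$ with $N\geq 1$ orbits. A strictly increasing chain of invariant equivalences on $Q$ has fewer than $N(1+3m/2)$ steps.*

*Proof.* Fix one representative per orbit, and consider a step $E\subsetneq E'$. The number of orbits of the quotient drops in at most $N-1$ steps.

In any other step, take $(s,t)\in E'\setminus E$. By invariance we may assume that $s$ is a representative. The map $Q/E\to Q/E'$ is bijective on orbits, so $[t]_E=g[s]_E$ for some permutation $g$. This $g$ stabilizes $[s]_{E'}$ but not $[s]_E$. Hence the stabilizer of the class of $s$ grows strictly, which happens at most $3m/2$ times per representative. ∎

**Lemma 2.** *In $\mathcal A_P$, the prefixes $\mathsf a(0)$ and $\mathsf b(0)$ are inequivalent if and only if $P$ has finite time. The length of every separating suffix is at least the time of $P$.*

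*Proof.* During the loading chains both runs reject. After $k$ symbols they are twins at the start node, with a valuation that the suffix can choose freely.

Consider twins at $q$ with valuation $\mu$. An action that names no edge sends both to the sink. Otherwise let the edge lead to $r$.

- *Permutation.* The runs become twins at $r$ with the permuted valuation.
- *Assume $x\ne y$.* The valuation is unchanged. The runs become twins at $r$ if the input equals exactly one of $\mu(x)$ and $\mu(y)$, and merge otherwise. Such an input exists exactly when $\mu(x)\ne\mu(y)$.
- *Copy $y:=x$.* On a first input $d\ne\mu(x)$, both runs reach $\langle m^0,\mu[y\mapsto d]\rangle$. On $\mu(x)$ they reach the rejecting locations $m^0$ and $m^1$. From there, a second input $d\ne\mu(x)$ takes both to $\langle r^1,\mu[y\mapsto d]\rangle$. A second input $\mu(x)$ makes them twins at $r$ with valuation $\mu[y\mapsto\mu(x)]$.

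Thus runs that have not merged follow a run of $P$, using at least one symbol per instruction, and every run of $P$ can be followed in this way. They disagree on acceptance exactly when they are twins at the final node. ∎

**Lemma 3.** *Let $M$ be a deterministic Turing machine with $e$ states and $c$ symbols, working on a circular tape of $r$ cells with given initial contents. One can construct in polynomial time a program with $r+c$ registers and $O(r+ec^2)$ nodes whose time is finite if and only if $M$ accepts. Its time is at least the number of steps of $M$.*

*Proof.* Use a register $z_\sigma$ for each symbol $\sigma$, and registers $x_1,\dots,x_r$ for the cells, counted from the head. The program first copies the appropriate $z_\sigma$ into each $x_i$.

It then has a node for each state of $M$, the accepting state being final. A transition that reads $\sigma$ and writes $\sigma'$ becomes a path. This path assumes $x_1\ne z_\tau$ for every $\tau\ne\sigma$, executes $x_1:=z_{\sigma'}$, and rotates $x_1,\dots,x_r$ according to the head movement.

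Inductively, $x_i=z_\sigma$ whenever cell $i$ contains $\sigma$. A path for a wrong symbol therefore blocks, whatever the initial valuation. If the $z_\sigma$ start with distinct values, the path for the right symbol never blocks. ∎

**Lemma 4.** *For $k\ge2$ and $m\ge1$, some program with $k$ registers and $m\,k^{O(1)}$ nodes has finite time at least $mB_k/k$.*

*Proof.* Choose $c$ such that the number $S$ of partitions of $\{1,\dots,k\}$ into $c$ blocks is at least $B_k/k$. The program first copies $x_1$ into $x_2,\dots,x_{k-c+1}$. It then assumes that $x_1,x_{k-c+2},\dots,x_k$ are pairwise distinct. From now on the registers will always hold exactly $c$ values, and so represent a partition into $c$ blocks. Call $i$ a *leader* if it is the least element of its block.

*Equality tests.* We certify $x_i=x_j$ by counting, as in [12, 18]. Go through $t=1,\dots,k$, keeping a counter in the node. Either skip $t$, or assume that $x_t$ differs from all of $x_1,\dots,x_{t-1},x_i,x_j$ and increment the counter. Allow exit only with count $c-1$.

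The indices that can be counted are the leaders of blocks containing neither $i$ nor $j$. There are $c-1$ of them if $x_i=x_j$, and $c-2$ otherwise. Offering this gadget alongside *assume $x_i\ne x_j$* gives a branch of which exactly the correct side can be completed.

We may therefore use any deterministic procedure that tests equalities, permutes and copies registers, keeps exactly $c$ values, and has $O(1)$ index variables. Storing the indices in the nodes turns it into a program with $k^{O(1)}$ nodes.

*One pass.* Consider the following procedure.

1. For each non-leader $i$, in decreasing order, let $j$ be the leader of its block. If some leader lies strictly between $j$ and $i$, copy the register of the least such leader into $x_i$ and restart Step 1. Otherwise copy $x_1$ into $x_i$ and continue.
2. Now all non-leaders hold the value of $x_1$. Let the bit string $\beta$ mark the leaders among $2,\dots,k$. If $\beta$ contains $01$, swap the registers at its last occurrence, reverse the order of the registers after that occurrence, and go to Step 1. Otherwise reverse $x_2,\dots,x_k$ and stop.

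Step 1 overwrites only non-leaders, and only with values of earlier leaders. It thus preserves both the leaders and the set of values. A partition with given leaders amounts to choosing a smaller leader for each non-leader, and Step 1 is a mixed-radix counter through all these choices.

Step 2 advances $\beta$ to its lexicographic successor with the same number of ones. It starts from $0^{k-c}1^{c-1}$ and ends at $1^{c-1}0^{k-c}$, and the final reversal restores the initial partition.

A pass therefore visits all $S$ partitions, returns to the first, and executes at least $S$ instructions. Concatenating $m$ copies of the pass proves the lemma. ∎

*Proof of Theorem 1.* For part 1, let $Y$ consist of $2k$ values. Any pair of states can be renamed into $Y$, so $\equiv_i$ is determined by its restriction to reachable states over $Y$. These form at most $nB_k$ orbits, since an orbit is determined by a location and an equality pattern. Once $\equiv_i$ equals $\equiv_{i+1}$, the sequence is constant. By Lemma 1 this happens for some $i<(3k+1)nB_k$.

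For part 2, Lemmas 2 and 4 give an RA with at most $mk^{C'}$ locations, for a constant $C'$, in which a shortest separating suffix has length at least $mB_k/k$. Take $m=\lfloor n/k^{C'}\rfloor\ge n/(2k^{C'})$ and $C=C'+2$.

For part 3, the upper bound follows from part 1, since we may take $k<n$. For the lower bound, use a tape with one marker and $r-1$ digits in base $\lceil\sqrt r\,\rceil$, initially zero. A machine with $O(1)$ states increments this number repeatedly and accepts when the carry reaches the marker. It takes at least $r^{(r-1)/2}$ steps. Lemmas 2 and 3 turn it into a succinct RA with $O(r)$ locations, and we choose $r=\Theta(n)$. ∎

*Proof of Theorem 2.* Acceptance by deterministic linear bounded automata is PSPACE-complete. Given an instance, let $P$ be the program of Lemma 3. By Lemma 2, $\mathcal A_P$ and $\mathcal A'_P$ are inequivalent exactly when the machine accepts.

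For membership, note that two states hold at most $2k$ values, and that all other input values are interchangeable. Hence inequivalent RAs are separated by a word over $2k+1$ fixed values. Such a word can be guessed symbol by symbol in polynomial space, and Savitch's theorem applies. ∎

## B Proofs of Theorems 3 and 4

The main step is to show that equivalence survives the identification of data values. Identifying values can make several guards true at once, so we first extend the semantics to arbitrary states, using integer weights.

Let $W(s,\epsilon)$ be $1$ if $s$ is accepting and $0$ otherwise. For a symbol $\alpha(d)$, let $s_1,\dots,s_r$ be the results of the equality transitions whose guards hold. Let $s_0$ be the result of the else-transition with $p=d$, whether or not its guard holds. Define

$$W(s,\alpha(d)v)=W(s_0,v)+\sum_{j=1}^{r}\bigl(W(s_j,v)-W(s_0,v)\bigr).\tag{1}$$

In a reachable state $r\le1$. By induction, $W(s,\cdot)$ is then the indicator function of the language accepted from $s$.

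**Lemma 5.** *Let $s\equiv_i s'$ be reachable states of any RAs, and let $f:\mathcal D\to\mathcal D$ be any map. Then $W(fs,w)=W(fs',w)$ for all $|w|\le i$. In particular, $fs\equiv_i fs'$ if both states are reachable.*

*Proof.* We use induction on $i$. The empty word is immediate, so let $w=\alpha(d)v$. Choose $c$ occurring in neither state. Changing $f$ at $c$ affects neither $fs$ nor $fs'$, so assume $f(c)=d$. Let $A$ be the set of values in $s$ or $s'$ that $f$ maps to $d$, and put $F(e)=W(f(s\cdot\alpha(e)),v)$. We claim that

$$W(fs,\alpha(d)v)=F(c)+\sum_{a\in A}\bigl(F(a)-F(c)\bigr).\tag{2}$$

Indeed, $f(s\cdot\alpha(c))$ is the result of the else-transition from $fs$ on $d$. So is $f(s\cdot\alpha(a))$ for each $a\in A$ that $s$ does not test on $\alpha$, and these terms vanish. By determinism, the tested values in $A$ correspond one-to-one to the guards that hold in $fs$ on $d$. For such an $a$, the state $f(s\cdot\alpha(a))$ is the result of the corresponding transition. Thus (2) is (1).

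The same formula holds for $s'$, with the same $c$ and $A$. For every $e$, the states $s\cdot\alpha(e)$ and $s'\cdot\alpha(e)$ are reachable and related by $\equiv_{i-1}$. By induction the two formulas agree term by term. ∎

**Lemma 6.** *A matched pair $(s,s')$ lies in $\equiv_{i+1}$ if and only if all its successor pairs lie in $\equiv_i$.*

*Proof.* The states agree on acceptance. So $s\equiv_{i+1}s'$ means that $s\cdot\alpha(d)\equiv_i s'\cdot\alpha(d)$ for all $\alpha$ and $d$. Fix $\alpha$. Both sides of the claim include $s\cdot\alpha(c)\equiv_i s'\cdot\alpha(c)$, so assume this. Given $d$, let $f$ map $c$ to $d$ and fix all other values.

- *Both states test $d$.* The condition for $d$ is that of rule 2.
- *Neither tests $d$.* Then $s\cdot\alpha(d)=f(s\cdot\alpha(c))$, and likewise for $s'$. The condition holds by Lemma 5.
- *Only $s$ tests $d$.* Since the pair is matched, the guard is not exposed. Hence $s\cdot\alpha(c)$ does not contain $c$, and $f$ fixes it. Lemma 5 gives
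$$s\cdot\alpha(c)=f(s\cdot\alpha(c))\equiv_i f(s'\cdot\alpha(c))=s'\cdot\alpha(d).$$
The condition for $d$ is therefore equivalent to $s\cdot\alpha(d)\equiv_i s\cdot\alpha(c)$, which is that of rule 3.

The remaining case is symmetric. ∎

*Proof of Theorem 3.* For part 1, restrict all relations to injective states. Over $2k$ values these form at most $n$ orbits. By Lemma 1, there is a $j$ with $h\le j<h+(3k+1)n$ such that $\equiv_j$ equals $\equiv_{j+1}$.

Let $s\equiv_{j+1}s'$. The pair is matched, because exposed guards are visible within $h$. By Lemma 6 its successor pairs lie in $\equiv_j$, and hence in $\equiv_{j+1}$. Lemma 6 now gives $s\equiv_{j+2}s'$. Repeating the argument shows that $\equiv_j$ equals $\equiv$.

For part 2, suppose first that the input states are equivalent. Equivalent pairs are matched, and by Lemma 6 their successor pairs are equivalent. So the algorithm never answers "inequivalent".

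Conversely, suppose it answers "equivalent". Then all pairs in $R$ are matched, and their successor pairs and the input pair lie in $\langle R\rangle$. Clearly $R\subseteq{\equiv_0}$. If $R\subseteq{\equiv_i}$, then $\langle R\rangle\subseteq{\equiv_i}$, and Lemma 6 gives $R\subseteq{\equiv_{i+1}}$. Hence the input states are equivalent.

Each addition to $R$ enlarges $\langle R\rangle$, so Lemma 1 allows $O(n(k+1))$ additions. Each produces at most $|\Sigma|(2k+1)$ pairs. It remains to test membership in $\langle R\rangle$.

Fix an injective state $b_l$ over $Y$ for each location $l$. Write each pair in $R$ as $(gb_l,g'b_{l'})$ with $g,g'\in\mathrm{Sym}(Y)$. Draw an edge from $l$ to $l'$ labeled $g^{-1}g'$, and a reverse edge with the inverse label. Add loops at each $l$ labeled by transpositions that generate the stabilizer of $b_l$.

An arbitrary pair $(gb_l,g'b_{l'})$ lies in $\langle R\rangle$ exactly when $g^{-1}g'$ is the product of the labels on a walk from $l$ to $l'$. Indeed, this condition defines an invariant equivalence containing $R$, and every step of a walk stays within a class of $\langle R\rangle$. The products, if any, form a coset of the group given by closed walks at $l$. A spanning tree yields a coset representative and at most one generator per edge. Membership in a permutation group given by generators is decidable in polynomial time [10].

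For part 3, take an RA that loads $k$ values and then enters a cycle of $m=n-k-2$ locations on $\mathsf a$. One transition of the cycle rotates the registers. At the first location of the cycle, action $\mathsf b$ with guard $p=x_1$ leads to the only accepting location. Everything else leads to a sink, and no guard is exposed. Take two injective states at the first location of the cycle that differ only in the register needing $k-1$ rotations to reach $x_1$. Separating them takes $(k-1)m+1=\Omega(nk)$ symbols. ∎

*Proof of Theorem 4.* Let $\mathcal A'$ result from $\mathcal A$ by the deletions.

*The weights are unchanged.* Consider a deleted guard $p=x$ for $\alpha$ at $l$, any valuation $\nu$, and the input $d=\nu(x)$. Let $s_x$ and $s_0$ be the results of this transition and of the else-transition. Fix a word $v$, an injective state $s=\langle l,\mu\rangle$, and $a=\mu(x)$.

Since the guard is not visible, some reachable $t\equiv_{|v|+1}s$ does not test $a$ on $\alpha$. Choose $c$ outside $s$ and $t$, and choose $f$ with $f\circ\mu=\nu$ and $f(c)=d$. Then

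$$s_x=f(s\cdot\alpha(a)),\qquad s_0=f(s\cdot\alpha(c)),\qquad f(t\cdot\alpha(a))=f(t\cdot\alpha(c)).$$

Two applications of Lemma 5 give $W(s_x,v)=W(s_0,v)$ in $\mathcal A$. Deleted guards thus contribute zero to (1). By induction on word length, $\mathcal A$ and $\mathcal A'$ have the same $W$.

*The result is deterministic.* Suppose that a run of $\mathcal A'$ reaches a state in which two registers of one test set are equal. By succinctness, their contents were stored by else-transitions at two different steps $i<j$.

Execute the same path in $\mathcal A$, using a new value on every else-transition. Let $a$ and $c$ be the values used at steps $i$ and $j$. Let $s$ be the injective state before step $j$, and let $\alpha(c)z$ be the rest of the word.

In the original run, step $j$ took the else-transition although its input equaled the value stored at step $i$. So the register holding $a$ in $s$ is not in that test set of $\mathcal A'$. In $\mathcal A$, therefore, $s$ either does not test $a$ on $\alpha$, or tests it by a guard that is not visible. In both cases, for every $H$ there is a reachable state $t\equiv_H s$ of some RA that does not test $a$ on $\alpha$.

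Let all retained guards be visible within $h$, and take $H=|z|+1+h$. Rename the values of $t$ that are not in $s$ so that they do not occur in $\alpha(c)z$. Along this word, the states reached from $s$ and $t$ remain related by $\equiv_h$.

Whenever the run from $s$ takes an equality transition, its guard is visible, so the run from $t$ takes an equality transition too. At all other steps the input is fresh, and the run from $t$ takes the else-transition. By visibility again, its last state tests both $a$ and $c$ on one action.

Now replace $c$ by $a$ throughout $\alpha(c)z$. The same transitions from $t$ remain enabled: $t$ does not test $a$ on $\alpha$, equalities are preserved, and the later fresh inputs stay fresh. The run ends in a reachable state with two equal registers in one test set. This contradicts the determinism of the RA containing $t$.

Hence $\mathcal A'$ is deterministic, and it is clearly succinct. Since $W$ is unchanged, each of its reachable injective states accepts the same language as in $\mathcal A$. In particular the two RAs are equivalent, and the retained guards remain visible. ∎
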